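# The gradient complexity of accelerated smoothing with old gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized ASGARD method of Nguyen, Fercoq and Cevher minimizes $f+g+h\circ M$ at the rate $\mathcal O(1/k)$. One of its variants keeps an old gradient of $f$ until a test requests a new one. We determine how much can be saved when the test is replaced by an arbitrary rule, even one that knows the whole problem. The method is otherwise unchanged and is not restarted.

Fix the initial smoothing parameter, and let $\lambda$ be the limiting step size times the Lipschitz constant of $\nabla f$. For problems with a saddle point and a large known horizon $K$, an explicit schedule preserves the convergence bound within a factor $\Gamma\ge2$ at all $K$ iterations, using $\mathcal O(K\min\{1,\lambda/\ln\Gamma\})$ gradients. An example in $\mathbb R^4$ shows that this count is optimal up to an absolute constant. For small $\varepsilon$, we also construct a convex quadratic on which every rule needs $\Omega(\varepsilon^{-1}/\ln\varepsilon^{-1})$ gradients to produce even one $\varepsilon$-optimal iterate. Up to a logarithm, old gradients therefore give the unaccelerated order $\varepsilon^{-1}$, and no test attains the order $\varepsilon^{-1/2}$ of gradient sliding.

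## 1 Introduction

In many imaging and learning problems, differentiating the data-fitting term costs far more than a proximal step on the regularizers. It is then tempting to use each gradient several times. We study this idea for the following problem.

**Problem 1.1.** Let $\mathcal H,\mathcal G$ be real Hilbert spaces and let $M:\mathcal H\to\mathcal G$ be linear, bounded and nonzero. Let $f$ be convex on $\mathcal H$ with an $L$-Lipschitz gradient, $L>0$. Let $g$ and $h$ be proper, lower semicontinuous and convex on $\mathcal H$ and $\mathcal G$, respectively. Solve
$$F^\star=\min_{x\in\mathcal H}\{F(x)=f(x)+g(x)+h(Mx)\},$$
assuming that $\mathcal L(x,y)=f(x)+g(x)+\langle Mx,y\rangle-h^*(y)$ has a saddle point $(x^\star,y^\star)$.

Nesterov [9] replaced $h$ by a smooth approximation $h_\beta$ and applied an accelerated method to $F_\beta=f+g+h_\beta\circ M$. The ASGARD method [12] lets $\beta$ decrease along the iterations, and Nguyen, Fercoq and Cevher [10] extended it to a linearized $f$. Their Algorithm 2 reuses the last gradient of $f$ as long as a displacement test is passed. They prove that the $\mathcal O(1/k)$ rate survives and report savings on imaging data, but they do not bound the number of gradients computed.

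Gradient sliding is another way to save gradients. For Lipschitz $h$, it reaches accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-1/2})$ gradients and $\mathcal O(\varepsilon^{-1})$ applications of $M$ [8]; see [7, 13, 15] for later methods that query different terms at different rates. Sliding changes both the evaluation points and the proximal subproblems. Since it matches the oracle lower bounds (see [11]), those bounds cannot tell whether a better test in [10] would do equally well.

There is some reason to hope that it would. Gradient reuse helps unaccelerated methods under suitable assumptions [1, 5]. Without momentum, keeping a gradient for several iterations amounts to taking a long step. Well-chosen long steps accelerate gradient descent on quadratics [14] and beat the order $\varepsilon^{-1}$ on all smooth convex functions [2]. Accelerated methods do accumulate adversarial oracle errors [6], but here the rule decides when errors occur and could try to exploit them.

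In this paper we allow every choice of the iterations at which the gradient is refreshed. Let $A_k$ be the sum of the first $k$ step sizes, which grows linearly for ASGARD. We consider the guarantee
$$F_{\beta_k}(\bar x^k)-F^\star\le\frac{\Gamma\rho_K^2}{2A_k}\quad(1\le k\le K),\qquad \rho_K^2=\|x^0-x^\star\|^2+A_K\beta_K\|y^\star-\dot y\|^2,\tag{1.1}$$
where $\dot y$ is the smoothing center. With fresh gradients it holds for $\Gamma=1$. The quantity $\rho_K$ is bounded in $K$, so (1.1) gives $\mathcal O(1/k)$ objective and infeasibility bounds as in [10, Theorem 3.6].

Theorem 3.4 gives a schedule that ensures (1.1). Theorem 3.10 shows that its gradient count is optimal up to an absolute constant when $K$ is large. Corollary 3.8 shows that asking for just one accurate iterate, with arbitrary behavior before it, gains at most a logarithm. Its proof uses a positivity property that the recursion has at *complex* curvatures, for every refresh pattern.

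Section 2 collects the tools, and Section 3 contains the algorithm and the bounds.

**Notation.** The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $t_+=\max\{t,0\}$, $I=[1/4,1/2]$ and $\mathbb D^+=\{\omega\in\mathbb C:|\omega|\le1,\ \operatorname{Im}\omega\ge0\}$.

## 2 Preliminaries

We recall the smoothing of [9] and then prove three auxiliary lemmas.

**Definition 2.1.** Fix $\dot y\in\mathcal G$. For $\beta>0$, set
$$h_\beta(v)=\max_{y\in\mathcal G}\Big\{\langle v,y\rangle-h^*(y)-\frac\beta2\|y-\dot y\|^2\Big\}.$$

The maximizer is $\nabla h_\beta(v)$, and it is $1/\beta$-Lipschitz in $v$. We also use the standard proximal inequality [3]: if $z^+=\operatorname{prox}_{ag}(z-av)$, then for all $x$,
$$a\big(g(z^+)-g(x)+\langle v,z^+-x\rangle\big)\le\tfrac12\|z-x\|^2-\tfrac12\|z^+-x\|^2-\tfrac12\|z^+-z\|^2.\tag{2.1}$$

**Lemma 2.2.** *Let $\chi$ be a rational function with no pole in $\mathbb D^+$ and with $\operatorname{Im}\chi\ge0$ there. Then $\int_I\operatorname{Im}\chi(\omega)\,d\omega\le2\pi\operatorname{Im}\chi(\mathrm i/2)$.*

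*Proof.* Apply the Poisson formula of the half-disc to $\operatorname{Im}\chi$ at $\mathrm i/2$. On the diameter the kernel is
$$\frac1{2\pi}\Big(\frac1{\omega^2+1/4}-\frac1{1+\omega^2/4}\Big),$$
which is at least $1/(2\pi)$ on $I$. The rest of the boundary contributes a nonnegative amount. ∎

The next lemma describes the effect of using one gradient for several steps.

**Lemma 2.3.** *Let $b_1,\dots,b_p>0$ and put*
$$a=b_1,\qquad\Delta=\sum_ib_i,\qquad S=\frac12\Big(\Delta^2+\sum_ib_i^2\Big),\qquad d=\Delta^2-S-a\Delta.$$
*For $t>0$, $\omega\in\mathbb C$ and $\nu=\omega^2/t$, consider the linear map of $\mathbb C^2$ given by*
$$u^+=u+\Delta z-SG,\qquad z^+=z-\Delta G,\qquad\text{where }G=\nu(u+az).\tag{2.2}$$

*(i) Its determinant is $1+\nu d$. Moreover, $d\ge-a^2$ and $d\ge\frac12\Delta^2-\frac32\Delta\max_ib_i$.*

*(ii) If $\operatorname{Im}\omega\ge0$ and $|\nu|a^2\le1/4$, then*
$$\operatorname{Im}(\omega u^+\overline{z^+})\ge(1+|\nu|d)\operatorname{Im}(\omega u\overline z)+\tfrac12\Delta|\nu|\,|u+az|^2\operatorname{Im}\omega.$$

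*Proof.* (i) The determinant is $(1-S\nu)(1-\Delta\nu a)+\Delta\nu(\Delta-S\nu a)=1+\nu d$. Put $e=\Delta^2-S=\sum_{i<j}b_ib_j$. The bounds on $d$ follow from $e\ge a(\Delta-a)$ and $\sum_ib_i^2\le\Delta\max_ib_i$.

(ii) Let $U=u+az$. Expanding and using $\Delta^2-a\Delta=S+d$, we get
$$u^+\overline{z^+}=u\overline z+\big[\Delta|z|^2-2S\operatorname{Re}(G\overline z)+S\Delta|G|^2\big]-\Delta\overline\nu|U|^2-d\,\overline\nu z\overline U.$$
The bracket equals $(S|z^+|^2+e|z|^2)/\Delta$. Multiply by $\omega$, use $\omega\overline\nu=|\nu|\overline\omega$, and take imaginary parts:
$$\operatorname{Im}(\omega u^+\overline{z^+})=(1+|\nu|d)\operatorname{Im}(\omega u\overline z)+Q\operatorname{Im}\omega,$$
$$Q=\frac S\Delta|z^+|^2+\Big(\frac e\Delta+|\nu|da\Big)|z|^2+\Delta|\nu||U|^2.$$
If $\Delta\ge2a$, then $e/\Delta\ge a/2\ge|\nu|a^3$, so the middle term is nonnegative. If $\Delta<2a$, the middle term is at least $-|\nu|a^3|z|^2$, and $z=z^++\Delta\nu U$ gives
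$$|\nu|a^3|z|^2\le\tfrac a2|z^+|^2+\tfrac14\Delta|\nu||U|^2.$$
Since $S\ge(\Delta^2+a^2)/2\ge a\Delta$, we have $Q\ge\frac12\Delta|\nu||U|^2$ in both cases. ∎

**Lemma 2.4.** *Let $1/100\le t_1<\dots<t_{m+1}$, with $m\ge0$, and set*
$$\Pi_i=t_1^2\prod_{l<i}\Big(1+\frac{(t_{l+1}-t_l)^2}{128\,t_l}\Big).$$

*(i) If $t_i\ge1024$, then $\ \Pi_{m+1}/t_{m+1}^2\ge(\Pi_i/t_i^2)\exp\big(-2048\sum_{l=i}^m1/t_l\big)$.*

*(ii) If $1024\le T\le t_{m+1}$ and $m\le T/(12288\ln T)$, then $\Pi_{m+1}\ge c\,t_{m+1}^2/T$.*

*Proof.* (i) Let $t\ge1024$. If $\Delta\ge1024$, then $(1+\Delta/t)^2\le1+\Delta^2/(128t)$. If $0<\Delta<1024$, then $(1+\Delta/t)^2\le e^{2048/t}$. Multiply these inequalities over $t=t_l$, $\Delta=t_{l+1}-t_l$, $i\le l\le m$.

(ii) Let $i$ be the first index with $t_i\ge T$. By (i), it suffices to prove $\Pi_i\ge ct_i^2/T$. This is clear if $i=1$. If $i>1$ and $t_i\ge2T$, the last factor of $\Pi_i$ is at least $t_i^2/(512T)$.

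Suppose then that $t_i<2T$. We need $\Pi_i\ge cT$, and we may assume $t_1<T/2$. The numbers $\delta_l=(t_{l+1}-t_l)/(16\sqrt T)$, $l<i$, have sum at least $\sqrt T/32$, and $\Pi_i\ge c\prod_l(1+\delta_l^2)$.

If those with $\delta_l\ge2$ have sum at least $\sqrt T/64$, we are done, because their product is at least their sum. Otherwise those with $\delta_l<2$ have sum at least $\sqrt T/64$. For them $\ln(1+\delta_l^2)\ge\delta_l^2/3$, and Cauchy–Schwarz gives $\sum_l\ln(1+\delta_l^2)\ge T/(12288m)\ge\ln T$. ∎

## 3 Main results

### 3.1 The algorithm

A *refresh set* is any $\mathcal R\subset\mathbb N$ that contains $0$. Let $r(k)$ be its largest element not exceeding $k$.

> **Algorithm 1 (accelerated smoothing with a refresh set).**
> Take $z^0=\bar x^0=x^0$, $A_0=0$, steps $a_k>0$, smoothing parameters $\beta_k>0$ and a refresh set $\mathcal R$. For $k=0,1,\dots$:
>
> 1. $A_{k+1}=A_k+a_k$ and $\tau_k=a_k/A_{k+1}$.
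> 2. $\hat x^k=(1-\tau_k)\bar x^k+\tau_kz^k$.
> 3. $v^k=M^*\nabla h_{\beta_{k+1}}(M\hat x^k)$.
> 4. $z^{k+1}=\operatorname{prox}_{a_kg}\big(z^k-a_k(\nabla f(\hat x^{r(k)})+v^k)\big)$.
> 5. $\bar x^{k+1}=(1-\tau_k)\bar x^k+\tau_kz^{k+1}$.

Computing $\bar x^K$ takes $n(K)=|\mathcal R\cap[0,K)|$ gradients of $f$. The refresh indices divide $\{0,\dots,K-1\}$ into $n(K)$ *blocks*. We refer to $A_k$ as the *time* of iteration $k$.

The *ASGARD parameters* are determined by $\beta_0>0$, $\tau_0=1$ and
$$\beta_{k+1}=\frac{\beta_k}{1+\tau_k},\qquad B_{k+1}=L+\frac{\|M\|^2}{\beta_{k+1}},\qquad\frac{1-\tau_{k+1}}{\tau_{k+1}^2B_{k+2}}=\frac1{\tau_k^2B_{k+1}},\qquad a_k=\frac1{\tau_kB_{k+1}}.\tag{3.1}$$
These are the parameters of [10] for the metric $S=\mathrm{Id}$. They satisfy $\tau_k\le2/(k+2)$ [10, Lemma 3.3]. They agree with Step 1, with $A_{k+1}=1/(\tau_k^2B_{k+1})=a_k^2B_{k+1}$.

**Remark 3.1.** Under (3.1), the choice $\mathcal R=\mathbb N$ gives [10, Algorithm 1]. Every run of [10, Algorithm 2] whose first gradient is taken at $\hat x^0$ corresponds to some $\mathcal R$. Our lower bounds hold on one instance for all refresh sets at once. They therefore cover adaptive tests, every realization of a randomized test, and rules that know the instance.

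### 3.2 Limit of the step sizes

**Lemma 3.2.** *Under (3.1), $A_k\beta_k$ increases to a finite limit and $a_k$ increases to a finite limit $a_\infty$, with $\lim A_k\beta_k=a_\infty^2\|M\|^2$. For $\lambda=La_\infty$ and $\kappa=L\beta_0/\|M\|^2$,*
$$\frac{\kappa^2}{2(\kappa+2)}\le\lambda^2\le\frac{3\kappa^2}{\kappa+2}.$$

*Proof.* For $k\ge1$ we have $A_{k+1}\beta_{k+1}=A_k\beta_k/(1-\tau_k^2)$. As in [10], $\prod_{k\ge1}(1-\tau_k^2)\ge\prod_{k\ge1}(1-4/(k+2)^2)=1/6$. So the limit lies between $A_1\beta_1=\beta_0/(2B_1)$ and six times that number. Next,
$$\frac1{a_k^2}=\frac L{A_{k+1}}+\frac{\|M\|^2}{A_{k+1}\beta_{k+1}}$$
decreases. Hence $A_k\to\infty$, and the remaining claims follow by passing to the limit. ∎

### 3.3 Speed of convergence with fewer gradients

The analysis in [10] charges the error of an old gradient at every iteration. We charge it once per block. Define
$$E_k=A_k\big(F_{\beta_k}(\bar x^k)-F^\star\big)+\tfrac12\|z^k-x^\star\|^2,$$
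where the first term is zero for $k=0$.

**Proposition 3.3.** *Use the parameters (3.1). If $r\in\mathcal R$, then $E_{r+1}\le E_r$. If $r(k-1)=r$, then*
$$E_k\le E_r+\tfrac12LA_k\|\bar x^k-\hat x^r\|^2.$$

*Proof.* Consider any iteration $i$ with $r(i)=r$. Put
$$y=\nabla h_{\beta_{i+1}}(M\hat x^i),\qquad\psi(x)=\langle Mx,y\rangle-h^*(y),\qquad\theta=\tfrac12\|y-\dot y\|^2.$$
The linearization of $h_{\beta_{i+1}}\circ M$ at $\hat x^i$ is $\psi-\beta_{i+1}\theta$. Moreover, $\psi\le h\circ M$ and $\psi\le h_{\beta_i}\circ M+\beta_i\theta$. The descent lemma and $A_i\beta_i\le A_{i+1}\beta_{i+1}$ therefore give
$$A_{i+1}h_{\beta_{i+1}}(M\bar x^{i+1})\le A_ih_{\beta_i}(M\bar x^i)+a_ih(Mx^\star)+a_i\langle v^i,z^{i+1}-x^\star\rangle+\frac{a_i^2\|M\|^2}{2A_{i+1}\beta_{i+1}}\|z^{i+1}-z^i\|^2.$$

Let $E_i^r$ be $E_i$ with $f(\bar x^i)$ replaced by the value at $\bar x^i$ of the linearization of $f$ at $\hat x^r$. This linearization lies below $f$. Adding (2.1), and using the convexity of $g$ and $A_{i+1}=a_i^2B_{i+1}$, we obtain
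$$E^r_{i+1}\le E^r_i-\frac{La_i^2}{2A_{i+1}}\|z^{i+1}-z^i\|^2.$$
Finally, $E_r^r\le E_r$ and $E_k\le E_k^r+\frac12LA_k\|\bar x^k-\hat x^r\|^2$. For $k=r+1$, this last quadratic term equals the one subtracted in the previous display. ∎

**Theorem 3.4.** *Use the parameters (3.1). Fix $K\ge1$ and $\Gamma>1$, and set*
$$\delta=\min\Big\{\frac{\ln\Gamma}{32L\sqrt{A_K}},\ \frac1{\sqrt{32L}}\Big\}.$$
*Refresh at iteration $k\ge1$ if and only if $\sqrt{A_{k+1}}-\sqrt{A_{r(k-1)}}>\delta$. Then (1.1) holds for every instance of Problem 1.1, and*
$$n(K)\le\min\Big\{K,\ 1+\frac{64LA_K}{\ln\Gamma}+12\sqrt{LA_K}\Big\},\qquad\text{where }LA_K\le\lambda K.$$

*Proof.* By the definition of $h_\beta$,
$$F_\beta(x)\ge\mathcal L(x,y^\star)-\tfrac\beta2\|y^\star-\dot y\|^2\ge F^\star-\tfrac\beta2\|y^\star-\dot y\|^2.\tag{3.2}$$
For $k\le K$, set $H_k=\max_{i\le k}E_i+\frac12A_K\beta_K\|y^\star-\dot y\|^2$. Then $H_0=\rho_K^2/2$, and $\|z^i-x^\star\|^2\le2H_k$ for $i\le k$.

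Consider a block $\{r,\dots,r'-1\}$ and put $\delta_r=\sqrt{A_{r'}}-\sqrt{A_r}$. If it has one iteration, then $H_{r'}=H_r$. Otherwise $\delta_r\le\delta$. For $r<k\le r'$,
$$A_k(\bar x^k-\hat x^r)=a_r(z^{r+1}-z^r)+\sum_{r<i<k}a_i(z^{i+1}-\hat x^r).$$
Since $\hat x^r$ is a convex combination of $z^0,\dots,z^r$, this vector has norm at most $2(A_k-A_r)\sqrt{2H_{r'}}$. Also $(A_k-A_r)^2\le4A_k\delta_r^2$. Proposition 3.3 now gives $H_{r'}\le H_r+16L\delta_r^2H_{r'}$.

Because $16L\delta_r^2\le1/2$, it follows that $H_{r'}\le H_r\exp(32L\delta\delta_r)$. Multiplying over the blocks yields $H_K\le H_0\exp(32L\delta\sqrt{A_K})\le\Gamma H_0$, which implies (1.1).

For any two consecutive blocks, the values of $\delta_r$ have sum larger than $\delta$. Hence $(n(K)-1)\delta\le2\sqrt{A_K}$, which gives the count. ∎

In particular, take $\Gamma=2$, $\rho=\sup_K\rho_K$, and the first $K$ with $A_K\ge\rho^2/\varepsilon$. For fixed $\beta_0$ and $\varepsilon\to0$, the smoothed gap is at most $\varepsilon$ after
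$$\mathcal O\Big(\frac{L\rho^2}{(1+\lambda)\varepsilon}\Big)\tag{3.3}$$
gradients.

### 3.4 A lower bound for every iterate

In this subsection the steps need not satisfy (3.1). We take
$$\mathcal H=L^2(0,1),\qquad f(x)=\frac\Lambda2\int_0^1\omega^2x(\omega)^2\,d\omega,\qquad g=0,\qquad h=0,\qquad x^0\equiv R.\tag{3.4}$$
Then $F^\star=0$ and $v^k=0$ for any $M$. A nonsmooth problem in separate variables can be adjoined without changing the recursion below.

Replacing $a_k$ by $\Lambda a_k$ and $x$ by $x/R$ reduces (3.4) to $\Lambda=R=1$. We keep this normalization until Theorem 3.7, and we assume
$$a_k\le\eta:=1/100\qquad(k<K).$$

The iterates are polynomials in $\omega$, so they make sense for complex $\omega$. Put $u^k=A_k\bar x^k$. Across a block starting at $r$, the pair $(u,z)$ undergoes the map (2.2), with $t=A_{r+1}$ and with the steps of the block as the $b_i$. For $\omega\in\mathbb D^+$ we have $|\nu|a_r^2\le\eta$, so Lemma 2.3(ii) applies.

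Write $q^k=\omega u^k$. If $j$ starts a block or $j=K$, let $D_j(\omega)$ be the product of the determinants of the blocks between $j$ and $K$. Thus $D_K=1$. The next lemma adapts the Weyl function identity behind Carmona's formula for Schrödinger operators [4]. Here Lemma 2.3 takes the place of self-adjointness.

**Lemma 3.5.** *Let $1\le j\le K$, with $j\in\mathcal R$ or $j=K$. For every $\ell>0$,*
$$\int_I\frac{\ell\,D_j(\omega)\,z^j(\omega)^2}{q^K(\omega)^2+\ell^2z^K(\omega)^2}\,d\omega\le\frac{15}{\min\{A_j,\sqrt{A_j}\}}.$$

*Proof.* In the coordinates $(q,z)$, the entries of the block matrices are real polynomials in $\omega$. Let $\Psi(q,z)=\operatorname{Im}(q\overline z)$, and take $\omega\in\mathbb D^+$ with $\operatorname{Im}\omega>0$. By Lemma 2.3(ii), each block maps $\{\Psi>0\}$ into itself. The first block maps the initial vector $(0,1)$ into this set. Hence
$$|q^K+\mathrm i\ell z^K|^2=|q^K|^2+\ell^2|z^K|^2+2\ell\,\Psi(q^K,z^K)>0.$$
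For real $\omega\in[-1,1]$, the block matrices are real and invertible, so again $q^K+\mathrm i\ell z^K\ne0$.

Let $\Theta$ be the product of the block matrices between $j$ and $K$, and put $(q',z')=\Theta(1,0)$. The rational function
$$\chi=-z^j\,\frac{q'+\mathrm i\ell z'}{q^K+\mathrm i\ell z^K}$$
has no pole in $\mathbb D^+$. Since $q'z^K-z'q^K=D_jz^j$, its imaginary part on $I$ is the integrand in the statement.

Let $\operatorname{Im}\omega>0$ and $\xi=(z^j,0)+\chi\,(q^j,z^j)$. By the choice of $\chi$, the vector $\Theta\xi$ is a multiple of $(-\mathrm i\ell,1)$, so $\Psi(\Theta\xi)\le0$. Therefore $\Psi(\xi)\le0$, which reads
$$|z^j|^2\operatorname{Im}\chi\ge|\chi|^2\,\Psi(q^j,z^j).$$
As $\Psi(q^j,z^j)>0$, we conclude that
$$0\le\operatorname{Im}\chi\le\frac1{\operatorname{Im}(q^j/z^j)}.\tag{3.5}$$

It remains to evaluate this bound at $\omega=\mathrm i/2$, where $z^{k+1}=z^k+\frac14a_k\hat x^{r(k)}$. By induction, $z^k$ is positive and increasing, and $\bar x^k\le\hat x^k\le\bar x^{k+1}$. Define $z(t)=z^{k+1}$ on $(A_k,A_{k+1}]$. Then $u^j=\int_0^{A_j}z(t)\,dt$, and
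$$z(t)\ge z^j-\tfrac14(A_j-t)\bar x^j\qquad(0<t\le A_j).$$
Integrating over the last $\vartheta=\min\{A_j,\sqrt{A_j}\}$ units of time gives $u^j\ge\vartheta z^j-u^j/8$. Thus $\operatorname{Im}(q^j/z^j)\ge4\vartheta/9$ at $\mathrm i/2$. Lemma 2.2 and (3.5) finish the proof, since $9\pi/2<15$. ∎

**Proposition 3.6.** *Suppose $s=A_K\ge1$. Let $t_1<\dots<t_{m+1}=s$ be the times $A_j\ge\eta$ for which $j$ starts a block or $j=K$. With $\Pi_{m+1}$ as in Lemma 2.4,*
$$f(\bar x^K)\ge c\,s^{-8/5}\,\Pi_{m+1}.$$

*Proof.* Let $j$ be the index with $A_j=t_1$, and let $\omega\in I$.

We first bound $D_j$. Consider a block from time $t\ge\eta$ to time $t+\Delta$, with first step $a$. Here $\nu=\omega^2/(t+a)\ge1/(32t)$. If $\Delta\ge6\eta$, Lemma 2.3(i) gives $d\ge\Delta^2/4$, so the determinant is at least $1+\Delta^2/(128t)$. If $\Delta<6\eta$, the determinant is at least
$$1-\frac\eta4\cdot\frac a{t+a}\ge\Big(\frac t{t+\Delta}\Big)^{\eta/4}.$$
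In this case also $1+\Delta^2/(128t)\le(1+\Delta/t)^{\eta/2}$, because $\ln(1+x)\ge x/4$ on $[0,6]$. Multiplying over the blocks,
$$t_1^2D_j(\omega)\ge(t_1/s)^\eta\,\Pi_{m+1}\ge c\,s^{-\eta}\,\Pi_{m+1}.\tag{3.6}$$

Next we bound $z^j$. For a real curvature $\mu=\omega^2$, induction on $k$ shows that
$$1-\mu A_k\le z^k,\ \hat x^k,\ \bar x^k\le1\qquad\text{whenever }\mu A_k\le1.\tag{3.7}$$
All gradients used before iteration $j$ were computed at times less than $\eta$. Hence $z^j=1-\theta\omega^2t_1$ for some $\theta=\theta(\omega)\in[1-\eta,1]$. It follows that $|z^j|\ge t_1/200$ unless $|\omega^2t_1-1|\le1/10$. This exception is a subset of $I$ of measure at most $1/16$.

Now take $\ell=\sqrt s/480$. Lemma 3.5 at the index $K$ shows that $\{\omega\in I:|q^K|<\ell|z^K|\}$ has measure at most $30\ell/\sqrt s=1/16$. Removing both exceptional sets leaves $J\subset I$ of measure at least $1/8$. Lemma 3.5 at the index $j$, together with (3.6), gives
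$$\sqrt s\,s^{-\eta}\,\Pi_{m+1}\int_J\frac{d\omega}{q^K(\omega)^2}\le C.$$
By Cauchy–Schwarz,
$$f(\bar x^K)\ge\frac1{2s^2}\int_Jq^K(\omega)^2\,d\omega\ge c\,s^{-3/2-\eta}\,\Pi_{m+1}.\qquad∎$$

We can now state the lower bound without the normalization.

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. Run Algorithm 1 on (3.4), with any positive steps and any refresh set.*

*(i) Suppose that $\Lambda a_k\le1/100$ for $k<K$, that $1024\le T\le\Lambda A_K$, and that $n(K)\le cT/\ln T$. Then*
$$F(\bar x^K)-F^\star\ge c\,\Lambda R^2\,\frac{(\Lambda A_K)^{2/5}}T.$$

*(ii) Suppose that $\Lambda a_k\le1/100$ for all $k$, that $A_k\to\infty$, and that $\limsup_kn(k)/(\Lambda A_k)\le c$. Then $F(\bar x^k)\to+\infty$.*

*Proof.* Normalize as above. Since $m\le n(K)$, part (i) follows from Proposition 3.6 and Lemma 2.4(ii).

(ii) If $\mathcal R$ is finite, apply (i) with a fixed large $T$. Otherwise fix a refresh time $t_i\ge1024$. The hypothesis gives $t_l\ge l/(2c)$ for large $l$, and $m\le s$ for large $K$. Hence $\sum_{l=i}^m1/t_l\le2c\ln s+\mathcal O(1)$. For $c\le1/20480$, Lemma 2.4(i) gives $\Pi_{m+1}=\Omega(s^{9/5})$. Proposition 3.6 then gives $f(\bar x^K)=\Omega(s^{1/5})$. ∎

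For the parameters (3.1) we may take $\Lambda=L/(100(1+\lambda))$. On this one fixed instance, every rule with $n(k)=o(k)$ therefore makes the objective tend to infinity. The next result also covers rules designed for a given accuracy.

**Corollary 3.8.** *Use the parameters (3.1). Let $R,\varepsilon>0$, and suppose that*
$$N:=\frac{LR^2}{100(1+\lambda)\varepsilon}$$
*exceeds a sufficiently large absolute constant. There is an instance of Problem 1.1 in dimension $2\lceil N\rceil+3$, with $f$ quadratic, $g=h=0$ and $\|x^0-x^\star\|=R$, such that for every refresh set and every $k$,*
$$F(\bar x^k)-F^\star\le\varepsilon\quad\Longrightarrow\quad n(k)\ge c\,\frac N{\ln N}.$$

*Proof.* Take (3.4) with $\Lambda=L/(100(1+\lambda))$ and initial value $R/\sqrt2$. Replace Lebesgue measure by the Gauss quadrature measure with $2\lceil N\rceil+2$ nodes. The polynomial $\omega^2\bar x^k(\omega)^2$ has degree at most $4n(k)+2$, so the objective values are unchanged while $n(k)\le N$.

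Add one coordinate with curvature $\mu=32\varepsilon/R^2\le L$ and initial value $R/\sqrt2$. By (3.7), it contributes at least $2\varepsilon$ while $\mu A_k\le1/2$. An $\varepsilon$-optimal iterate must therefore satisfy $\Lambda A_k\ge T:=N/64$.

If also $n(k)\le cT/\ln T$, Theorem 3.7(i) bounds its error below by $c\Lambda R^2T^{-3/5}\ge c\,\varepsilon N^{2/5}$. This exceeds $\varepsilon$ for large $N$. ∎

With $\dot y=0$, this instance has $F_\beta=F$ and $\rho=R$. The corollary thus matches (3.3) up to the factor $\ln N$.

**Remark 3.9.** Tuning the parameters to the horizon does not restore a bound of order $R^2/A_K$. Suppose only that the steps are nondecreasing and that $\tau_{K-1}\le2/K$. This holds for (3.1) with any $\beta_0$, and for the usual accelerated steps with a constant smoothing parameter. Put $s=\min\{LA_K,K/200\}$ and $\Lambda=s/A_K$. If $s\ge1024$ and $n(K)\le cs/\ln s$, Theorem 3.7(i) gives an error of at least $c\,s^{2/5}R^2/A_K$ at iteration $K$.

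### 3.5 Optimality of the schedule

When (1.1) is required at all iterations, the logarithm can be removed. The example uses $h$ to set off oscillations in the curved directions of $f$ late in the run.

**Theorem 3.10.** *Fix $L$, $\|M\|$, $\beta_0$ and $\Gamma\ge2$. Take $\dot y=0$ and the parameters (3.1). For every sufficiently large $K$, there is an instance of Problem 1.1 in $\mathbb R^4$, with $f$ quadratic, $g=0$ and $h$ Lipschitz and piecewise linear, on which every refresh set satisfying (1.1) has*
$$n(K)\ge c\,K\min\Big\{1,\frac\lambda{\ln\Gamma}\Big\}.$$

*Proof.* Asymptotic notation refers to $K\to\infty$. It is uniform over the refresh sets satisfying (1.1). By Lemma 3.2, $A_K\sim a_\infty K$.

*The instance.* Set
$$T=\tfrac45A_K,\qquad P=\sqrt{T/L},\qquad b=K^{-1/4},\qquad V=20\sqrt\Gamma.$$
Choose $\varphi\in(0,\pi/2)$ with $\sin\varphi=1/(10V)$. Put $\sigma=\sin2\varphi\ge1/(6V)$ and $\delta=\sigma P/V$. For $x=(p_1,w_1,p_2,w_2)$, define
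$$f(x)=\sum_{i=1}^2\Big(\frac{2p_i}T+\frac L2w_i^2\Big),\qquad(Mx)_i=\|M\|(p_i\cos\varphi+w_i\sin\varphi),\qquad h(y)=\frac b{\|M\|}\sum_{i=1}^2(-y_i)_+.$$
Start from $x^0=(1,0,1+\delta/T,0)$. For large $K$, a saddle point is given by
$$y_i^\star=-\frac2{T\|M\|\cos\varphi},\qquad w_i^\star=\frac{2\tan\varphi}{LT},\qquad Mx^\star=0.$$
All its coordinates are $\mathcal O(1/K)$, so $\rho_K^2=2+o(1)$.

Given $\mathcal R$, the two pairs $(p_i,w_i)$ evolve independently. For either pair, let $\zeta_k$ be the component of $z^k$ along the normal $(\cos\varphi,\sin\varphi)$, and let $N_k$ be that of $A_{k+1}\hat x^k$. Then
$$N_{k+1}-N_k=a_{k+1}\zeta_{k+1}+a_k(\zeta_{k+1}-\zeta_k).\tag{3.8}$$
On this pair, $-v^k$ points along the normal and has magnitude
$$\min\Big\{b,\ \frac{\|M\|^2(-N_k)_+}{A_{k+1}\beta_{k+1}}\Big\}.$$
The magnitude is $0$ if $N_k\ge0$. By Lemma 3.2, it is $b$ if $N_k\le-a_\infty^2b$.

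*Before contact.* Until $N_k$ first becomes negative, the $w$-coordinate vanishes and $z^k=(p^0-2A_k/T,\,0)$. Thus $N_k>0$ up to time $T/2$, and
$$N_k=A_k(p^0-A_k/T)\cos\varphi+\mathcal O(1).$$
Contact therefore occurs at time $p^0T+\mathcal O(1)$, with $z^k=(-1,0)+o(1)$. This time is $T+\mathcal O(1)$ for the first pair and $T+\delta+\mathcal O(1)$ for the second.

*Consequences of (1.1).* Let $u_i^k$, $z_i^k$ and $G_i^k$ denote the $w_i$-coordinates of $A_k\bar x^k$, $z^k$ and $\nabla f(\hat x^{r(k)})$. We have $\mathcal L(x,y^\star)-F^\star=\frac L2\|w-w^\star\|^2$. So (1.1) and (3.2) give $|\bar w_i^k|\le2\sqrt{\Gamma/(LT)}$ for all $k\le K$. Furthermore,
$$\hat x^k=\bar x^k+\frac{\tau_kA_{k-1}}{a_{k-1}}(\bar x^k-\bar x^{k-1}),$$
and the coefficient lies in $[0,2]$. Hence
$$|u_i^k|\le3\sqrt\Gamma\,P,\qquad|G_i^k|\le10\sqrt\Gamma/P.\tag{3.9}$$
In particular, every gradient of $f$ used in the run is $\mathcal O(K^{-1/2})=o(b)$.

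*The reflection.* At contact, $\zeta_k=-\cos\varphi+o(1)$. By (3.8), $N_k\le-a_\infty^2b$ one iteration later. While this inequality holds, $\zeta_k$ increases at the rate $b(1+o(1))$ per unit time. After an elapsed time $t$,
$$N_k=\mathcal O(1)-t(\cos\varphi+o(1))+\tfrac12bt^2(1+o(1)).$$
So $N_k$ decreases to a value of order $-1/b$, and then returns above $-a_\infty^2b$ at $t\sim2\cos\varphi/b$. At that moment $\zeta_k=\cos\varphi+o(1)$, and $N_k\ge0$ at most one iteration later.

The contact lasts $\mathcal O(K^{1/4})$ iterations, so the tangential component of $z^k$ changes by $o(1)$. At the exit,
$$z^k=(\cos2\varphi,\ \sigma)+o(1),\tag{3.10}$$
and $u_i^k=\mathcal O(K^{1/4})$ throughout the contact.

*There is no second contact.* We first show that $|z_i^k|\le V$ as long as no second contact has occurred. Up to time $P$ after the exit, this follows from (3.9) and (3.10). Later, consider the preceding time window of length $P+\mathcal O(1)$. By (3.9), the mean of $z_i$ over it has absolute value at most $6\sqrt\Gamma+o(1)$, and $z_i$ varies on it by at most $10\sqrt\Gamma+o(1)$.

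Meanwhile the $p$-coordinate of $z^k$ stays above $\cos2\varphi-2(A_K-T)/T-o(1)\ge0.49$. Hence $\zeta_k\ge0.49\cos\varphi-V\sin\varphi\ge0.3$. By (3.8) and induction, $N_k$ increases until the end of the run.

*A determinant.* Put $W^k=u_1^kz_2^k-u_2^kz_1^k$. The preceding bounds give $|W^K|\le V^2P$.

Let $k'$ be the exit iteration of the second pair. The two exits are a time $\delta(1+o(1))$ apart. Between them, $z_1^k\ge\sigma/3$ by (3.9) and (3.10). Therefore $u_1^{k'}\ge\sigma\delta/4$ and $W^{k'}\ge\sigma^2\delta/5$.

Let $k''$ be the first refresh index in $[k',K)$, or $K$ if there is none. A gradient used between $k'$ and $k''$ was computed before $k'$, so it satisfies
$$G_1\ge-\mathcal O(K^{-3/4}),\qquad|G_2|=\mathcal O(K^{-3/4}).$$
Thus $z_2=\sigma+o(1)$ for any time $\mathcal O(P)$ within this stretch. The bound on $u_2$ in (3.9) then forces $k''-k'=\mathcal O(P)$, and $u_2\ge-\mathcal O(K^{1/4})$ on the stretch. There,
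$$W^{k+1}-W^k=a_k(u_2^kG_1^k-u_1^kG_2^k)\ge-\mathcal O(K^{-1/4}).$$
The total loss is $o(P)$, so $W^{k''}\ge\sigma^2\delta/6\ge cP/V^4$.

After $k''$, both vectors $(u_i,z_i)$ undergo the same maps (2.2), with $\omega^2=L$. The product of the determinants of these maps is therefore
$$W^K/W^{k''}\le C\Gamma^3.\tag{3.11}$$

*Counting.* We may assume $n:=n(K)\le K/100$. The blocks after $k''$ contain $K/5+o(K)$ iterations. By Lemma 2.3(i), a block of length $l\ge7$ has determinant at least $1+\lambda l^2/(5K)$. Any other block has determinant at least $e^{-2\lambda/K}$. So (3.11) yields
$$\sum_{\text{blocks with }l\ge7}\ln\Big(1+\frac{\lambda l^2}{5K}\Big)\le\ln(C\Gamma^3)+\frac\lambda{50}.$$

The right side does not depend on $K$. Hence the blocks with $\lambda l^2>5K$ contain $\mathcal O(\sqrt K)$ iterations in total. Those with $l\le6$ contain at most $6K/100$. The remaining blocks contain at least $K/8$ iterations. Using $\ln(1+x)\ge x/2$ on $[0,1]$ and Cauchy–Schwarz, we obtain
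$$\frac{\lambda K}{640\,n}\le\ln(C\Gamma^3)+\frac\lambda{50}.$$
Since $n\le K/100$, the last term is at most half of the left side. Thus $n\ge c\lambda K/\ln\Gamma$. ∎

## 4 Conclusion

For fixed $\beta_0$, fixed $\Gamma\ge2$ and large $K$, Theorems 3.4 and 3.10 show that $\Theta(K\min\{1,\lambda/\ln\Gamma\})$ gradients are necessary and sufficient to keep the guarantee (1.1) of linearized ASGARD. The saving is large when $L\beta_0\ll\|M\|^2$, and a schedule fixed in advance attains it. It is nevertheless a factor independent of the accuracy.

If only one accurate iterate is required, our upper and lower bounds differ by a logarithm. The lower bounds concern gradients taken at the points $\hat x^k$ and then reused unchanged. They do not cover restarts, other evaluation points, or modified proximal steps. Some change beyond the refresh test is needed to reach the gradient complexity of sliding.

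## References

[1] Z. Allen-Zhu, D. Simchi-Levi and X. Wang. The lingering of gradients: theory and applications. arXiv:1901.02871, 2019.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.

[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[4] R. Carmona. One-dimensional Schrödinger operators with random or deterministic potentials: new spectral types. *J. Funct. Anal.* 51, 1983.

[5] T. Chen, G. B. Giannakis, T. Sun and W. Yin. LAG: lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

[6] O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.

[7] D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.

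[8] G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.* 82, 2022.

[9] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[10] Q. V. Nguyen, O. Fercoq and V. Cevher. Smoothing technique for nonsmooth composite minimization with linear operator. arXiv:1706.05837, 2017.

[11] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

[12] Q. Tran-Dinh, O. Fercoq and V. Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. *SIAM J. Optim.* 28, 2018.

[13] Y. Wu, Y. Ouyang, Z. Zhang and Q. Luo. Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492, 2026.

[14] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 1953.

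[15] J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.
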